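\documentclass[a4paper,fleqn,11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\setlist[enumerate,1]{label={(\roman*)}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ed}{\mathop{}\!\mathrm{d}}
\newcommand{\norm}[2][]{\left\|#2\right\|_{#1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\complexes}{\mathbb{C}}
\newcommand{\sandwiched}[2]{\widetilde{D}_\alpha\left(#1\middle\|#2\right)}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{An elementary proof of the R\'enyi criterion for relative submajorization with commuting reference families}
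\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider pairs of continuous families of positive definite matrices, indexed by compact spaces, in which the members of the second family commute. Bunth and Vrana characterized asymptotic relative submajorization of such pairs by sandwiched R\'enyi divergences from weighted geometric means. They also showed that strict inequalities, including those for the trace and the max-divergence, guarantee a catalytic transformation. Their proof rests on a duality theorem for preordered semirings and a classification of monotone homomorphisms. We give a short proof of both statements that needs neither. The transformation is an explicit measure-and-prepare map, and its analysis uses standard matrix inequalities and one separating hyperplane in a finite dimensional space.
\end{abstract}

\section{Introduction}

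Relative submajorization, introduced by Renes \cite{Ren}, asks whether one subnormalized channel can bring a first operator above a given lower bound while keeping a second one below a given upper bound. Bunth and Vrana \cite{BV} extended it to continuous families $\rho(x)$ and $\sigma(y)$ of positive definite operators on a finite dimensional space, indexed by compact Hausdorff spaces $X$ and $Y$. One writes $(\rho,\sigma)\succcurlyeq(\rho',\sigma')$ if some completely positive trace-nonincreasing map $T$ satisfies $T(\rho(x))\ge\rho'(x)$ and $T(\sigma(y))\le\sigma'(y)$ for all $x$ and $y$. Composite hypothesis testing and transformations by equivariant maps are both instances of this relation.

The main result of \cite{BV} concerns the case where the operators $\sigma(y)$ commute with each other, and so do the operators $\sigma'(y)$. No commutativity is required of $\rho$ or $\rho'$. It states that $(2^{o(n)}\rho^{\otimes n},\sigma^{\otimes n})\succcurlyeq({\rho'}^{\otimes n},{\sigma'}^{\otimes n})$ if and only if
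\begin{equation}\label{eq:criterion}
\sandwiched{\rho(x)}{\exp\int_Y\ln\sigma\ed\gamma}\ge\sandwiched{\rho'(x)}{\exp\int_Y\ln\sigma'\ed\gamma}
\end{equation}
for all $\alpha\in[1,\infty]$, $x\in X$ and probability measures $\gamma$ on $Y$. Here $\widetilde{D}_\alpha$ is the sandwiched R\'enyi divergence \cite{MDSFT,WWY}. Since the operators are not normalized, the condition at $\alpha=1$ is read as $\Tr\rho(x)\ge\Tr\rho'(x)$. Moreover, if all these inequalities are strict, then the transformation is possible with a catalyst.

The proof in \cite{BV} follows the route taken earlier for single pairs \cite{PVW} and for finite $X$ with a single $\sigma$ \cite{BVbox}. Fritz's Vergleichsstellensatz \cite{Fri} reduces the problem to finding the real and tropical monotone homomorphisms of a semiring. These are determined on classical pairs by the Riesz representation theorem and an analysis of convexity, and then extended by pinching. The recent extension to Markov hypotheses \cite{Vra} also relies on semirings. Direct large deviation proofs are known for related problems about one or two classical distributions \cite{Jen,MPST}.

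In this paper we prove the asymptotic and the catalytic statement directly, under the same assumptions (Theorem~\ref{thm:main}). A measurement with polynomially many outcomes splits the tensor power of the target into one-dimensional pieces, so it is enough to find a test on the source for each piece. We use tensor products of projections from the same kind of measurement, applied to blocks of the source. A separating hyperplane tells us how many times to use each projection. The geometric means in \eqref{eq:criterion} appear because this separation takes place after taking logarithms. The argument does not call on the theory of semirings, the data processing inequality, or any large deviation theorem.

Several ingredients are known. The measurement is a version of Hayashi's \cite{Hay01}, used with his pinching inequality \cite{Hay02}. Mosonyi and Ogawa \cite{MO} showed that measurements on blocks asymptotically attain the sandwiched divergences, and Lemma~\ref{lem:tests} is a variant of this fact. Transforming pairs by testing and then preparing is familiar from \cite{Mat,WW}, and the catalyst is that of \cite{DFLY}. Closely related work on testing includes \cite{MSW}, on composite strong converse exponents, and \cite{FMVW}, which connects bounds for tests on tensor powers with weighted geometric means. Our contribution is the construction in Proposition~\ref{prop:test}, and the observation that together with these ingredients it gives the whole theorem.

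Section~\ref{sec:preliminaries} fixes the notation, and Section~\ref{sec:main} contains the complete proof. Section~\ref{sec:applications}, which is not needed for the theorem, recovers three further results of \cite{BV}: the equivariant form of the criterion, the classification of monotones for commuting $\sigma$, and necessary conditions for noncommuting $\sigma$. In the noncommuting case \cite{BV} also states a criterion in terms of unspecified homomorphisms. That is an instance of Fritz's general theorem, and we do not reprove it.

\section{Preliminaries}\label{sec:preliminaries}

Hilbert spaces are nonzero and finite dimensional, $X$ and $Y$ are nonempty compact Hausdorff spaces, and measures are Radon measures. The Schatten norms are denoted by $\norm[\alpha]{\cdot}$. A \emph{pair} $R=(\rho,\sigma)$ on $\cH$ consists of continuous maps $\rho$ and $\sigma$ from $X$ and $Y$, respectively, to the positive definite operators on $\cH$. We call $\sigma$ \emph{commuting} if its values commute with each other. Operations and inequalities involving families are meant pointwise. We write $RR'$ for the tensor product and $R\oplus R'$ for the direct sum of pairs.

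\begin{definition}
Let $R=(\rho,\sigma)$ and $R'=(\rho',\sigma')$. We write $R\succcurlyeq R'$ if $T(\rho)\ge\rho'$ and $T(\sigma)\le\sigma'$ for some completely positive trace-nonincreasing map $T$. We write $R\succsim R'$ if, for every $\epsilon>0$, we have $(2^{\epsilon n}\rho^{\otimes n},\sigma^{\otimes n})\succcurlyeq{R'}^n$ for all large $n$.
\end{definition}

For each $n$ there is a least $k_n\in\mathbb{N}$ with $(2^{k_n}\rho^{\otimes n},\sigma^{\otimes n})\succcurlyeq{R'}^n$, as the map $A\mapsto\delta\Tr(A)I$ with small $\delta>0$ shows. Thus $R\succsim R'$ says that $k_n=o(n)$, which is the definition in \cite{BV}.

For a commuting $\sigma$ and a probability measure $\gamma$ on $Y$, let $\sigma_\gamma=\exp\int_Y\ln\sigma\ed\gamma$. Let $\cF$ be the set of functions
\begin{equation}
F_{\alpha,x,\gamma}(\rho,\sigma)=\norm[\alpha]{\sigma_\gamma^{-s/2}\rho(x)\sigma_\gamma^{-s/2}},\qquad s=1-\frac{1}{\alpha},
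\end{equation}
where $\alpha\in[1,\infty]$, $x\in X$ and $\gamma$ is arbitrary. We usually omit the indices. For $\alpha=1$ the value is $\Tr\rho(x)$, and for $\alpha>1$ the sandwiched divergence is, by definition, $\sandwiched{\rho(x)}{\sigma_\gamma}=\frac{1}{s}\log F(\rho,\sigma)$. So \eqref{eq:criterion} reads $F(R)\ge F(R')$. Each $F$ is homogeneous of degree one in $\rho$, and $F(RR')=F(R)F(R')$ because $(\sigma\otimes\sigma')_\gamma=\sigma_\gamma\otimes\sigma'_\gamma$.

A one-dimensional pair $(a,b)$ consists of two positive continuous functions, and
\begin{equation}\label{eq:affine}
\ln F(a,b)=\ln a(x)-\int_Y\ln b\ed\nu,\qquad\nu=s\gamma.
\end{equation}
As $\alpha$ and $\gamma$ vary, $\nu$ runs over the convex set of measures of mass at most one.

A \emph{test} is a nonzero operator $E$ with $0\le E\le I$. A test on $\cH^{\otimes n}$ determines the one-dimensional pair
\begin{equation}
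R[E]=(\Tr E\rho^{\otimes n},\Tr E\sigma^{\otimes n}),
\end{equation}
and $R[E\otimes E']=R[E]R[E']$.

\section{Transformations of families}\label{sec:main}

In this section $R=(\rho,\sigma)$ is a pair on $\cH$ with commuting $\sigma$, and $d=\dim\cH$.

\subsection{A measurement with few outcomes}

\begin{lemma}\label{lem:measurement}
For every $n\ge1$ there are $N\le(n+1)^{d^2}$ nonzero projections $P_1,\dots,P_N$ on $\cH^{\otimes n}$, with sum $I$ and independent of $\rho$, such that the states $\omega_k=P_k/\Tr P_k$ and the pairs $(a_k,b_k)=R[P_k]$ satisfy
\begin{equation}\label{eq:decomposition}
\rho^{\otimes n}\le N\sum_ka_k\omega_k,\qquad\sigma^{\otimes n}=\sum_kb_k\omega_k.
\end{equation}
\end{lemma}
\begin{proof}
Let $\mathcal{A}$ be the $*$-algebra of operators that commute with the permutations of the $n$ factors. In a product basis, a matrix entry of such an operator depends only on how often each of the $d^2$ pairs of indices occurs. Hence $\dim\mathcal{A}\le(n+1)^{d^2}$. Choose a maximal commutative $*$-subalgebra $\mathcal{C}\subseteq\mathcal{A}$ containing every $\sigma(y)^{\otimes n}$, and let $P_1,\dots,P_N$ be its minimal projections. Then $N=\dim\mathcal{C}$, and each $C\in\mathcal{C}$ equals $\sum_k\Tr(P_kC)\omega_k$. This gives the formula for $\sigma^{\otimes n}$.

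Let $B=\rho(x)^{\otimes n}$. The operator $\sum_kP_kBP_k\in\mathcal{A}$ is self-adjoint and commutes with $\mathcal{C}$. By maximality it lies in $\mathcal{C}$, so it equals $\sum_ka_k(x)\omega_k$. Finally $B\le N\sum_kP_kBP_k$, since $\|\sum_kB^{1/2}P_kv\|^2\le N\sum_k\|B^{1/2}P_kv\|^2$ for every vector $v$.
\end{proof}

\begin{lemma}\label{lem:tests}
For every $F\in\cF$ and every test $E$ on $\cH^{\otimes n}$, with $P_1,\dots,P_N$ as above,
\begin{equation}
F(R[E])\le F(R)^n\le N^2\max_kF(R[P_k]).
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:decomposition} we have $(\sigma^{\otimes n})_\gamma=\sum_k(b_k)_\gamma\omega_k$, and therefore
\begin{equation*}
F(R)^n=F(R^n)\le N\norm[\alpha]{\sum_kF(a_k,b_k)\frac{P_k}{(\Tr P_k)^{1/\alpha}}}\le N\sum_kF(a_k,b_k).
\end{equation*}
This proves the second inequality.

For the first one we may replace $R$ by $R^n$ and assume $n=1$. The case $s=0$ is clear, so let $s>0$, $\tau=\sigma_\gamma$ and $(a,b)=R[E]$. Take an orthonormal eigenbasis $(e_i)$ of $E^{1/2}\tau^sE^{1/2}$ and put $w_i=E^{1/2}e_i$. Since $\|w_i\|\le1$ and the $s$-th power is concave, the eigenvalues satisfy $\langle w_i,\tau^sw_i\rangle\le\langle w_i,\tau w_i\rangle^s$. H\"older's inequality now gives
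\begin{equation*}
\frac{a(x)}{F(R)}\le\norm[1/s]{\tau^{s/2}E\tau^{s/2}}=\norm[1/s]{E^{1/2}\tau^sE^{1/2}}\le\Big(\sum_i\langle w_i,\tau w_i\rangle\Big)^s=(\Tr E\tau)^s.
\end{equation*}
The arithmetic-geometric mean inequality, in a common eigenbasis of the $\sigma(y)$, gives $\tau/b_\gamma\le\int_Y(\sigma/b)\ed\gamma$. Hence $\Tr E\tau\le b_\gamma$, and $F(a,b)=a(x)b_\gamma^{-s}\le F(R)$.
\end{proof}

\subsection{One-dimensional targets}

The key step is an approximate converse to the first inequality in Lemma~\ref{lem:tests}.

\begin{proposition}\label{prop:test}
For every $\epsilon>0$ there is an $n_0=n_0(R,\epsilon)$ with the following property. If $n\ge n_0$ and a one-dimensional pair $(a,b)$ satisfies $F(a,b)\le F(R)^n$ for all $F\in\cF$, then some test $E$ on $\cH^{\otimes n}$ satisfies
\begin{equation}
\Tr E\rho^{\otimes n}\ge2^{-\epsilon n}a,\qquad\Tr E\sigma^{\otimes n}\le b.
\end{equation}
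\end{proposition}
\begin{proof}
Fix $m$ with $(m+1)^{2d^2/m}<2^\epsilon$, and let $P_1,\dots,P_N$ be the projections of Lemma~\ref{lem:measurement} on $\cH^{\otimes m}$. Let $\cQ_n$ be the set of tests
\begin{equation}\label{eq:product}
Q=P_1^{\otimes n_1}\otimes\dots\otimes P_N^{\otimes n_N}\otimes I_{\cH}^{\otimes j},\qquad m(n_1+\dots+n_N)+j=n.
\end{equation}
There are at most $(n+1)^N$ of them. Writing $R[Q]=(a_Q,b_Q)$, we define
\begin{equation}\label{eq:test}
E=\frac{1}{|\cQ_n|}\sum_{Q\in\cQ_n}\lambda_QQ,\qquad\lambda_Q=\min\left\{1,\min_{y\in Y}\frac{b(y)}{b_Q(y)}\right\}.
\end{equation}
By construction, $E$ is a test and $\Tr E\sigma^{\otimes n}\le b$. It remains to find, for each $x$, one term that contributes enough to $\Tr E\rho(x)^{\otimes n}$.

Fix $x\in X$. By \eqref{eq:affine}, the vector $h\in\reals^N$ with coordinates
\begin{equation*}
h_k=\frac{n}{m}\ln\big(N^2F(R[P_k])\big)-\ln F(a,b)
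\end{equation*}
is an affine function of $\nu=s\gamma$, so it ranges over a convex set. By Lemma~\ref{lem:tests} and the hypothesis, $\max_kh_k\ge0$, so this set misses the open negative orthant. A separating hyperplane provides weights $t_k\ge0$, not all zero, such that $\sum_kt_kh_k\ge0$ for every $\nu$. Normalizing them to $\sum_kt_k=n/m$, we obtain
\begin{equation*}
F(a,b)\le N^{2n/m}\prod_kF(R[P_k])^{t_k}\qquad\text{for every }\nu.
\end{equation*}

Let $Q$ be the test \eqref{eq:product} with $n_k=\lfloor t_k\rfloor$, so that $0\le j<mN$. By \eqref{eq:affine} and compactness of $X$ and $Y$, all values $F(R[P_k])$ and $F(R[I_{\cH}])$ lie in an interval $[1/c,c]$ that depends only on $R$ and $m$. Rounding therefore costs a bounded factor:
\begin{equation*}
F(a,b)\le K_nF(a_Q,b_Q)\qquad\text{for every }\nu,\text{ where }K_n=c^{N+mN}N^{2n/m}.
\end{equation*}
For $\nu=0$ this says $a(x)\le K_na_Q(x)$. For the Dirac measure $\nu=\delta_y$ it says $a(x)\le K_na_Q(x)b(y)/b_Q(y)$. Together these give $a(x)\le K_n\lambda_Qa_Q(x)$, and hence
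\begin{equation*}
\Tr E\rho(x)^{\otimes n}\ge\frac{a(x)}{K_n(n+1)^N}.
\end{equation*}
The denominator does not depend on $x$, $a$ or $b$. As $N^{2/m}<2^\epsilon$, it is at most $2^{\epsilon n}$ for all large $n$.
\end{proof}

\subsection{Asymptotic and catalytic transformations}

\begin{theorem}[Bunth and Vrana \cite{BV}]\label{thm:main}
Let $R=(\rho,\sigma)$ and $R'=(\rho',\sigma')$ be pairs such that each of the families $\sigma$ and $\sigma'$ is commuting.
\begin{enumerate}
\item\label{it:asymptotic} $R\succsim R'$ if and only if $F(R)\ge F(R')$ for all $F\in\cF$.
\item\label{it:catalytic} If $F(R)>F(R')$ for all $F\in\cF$, then $R^n\succcurlyeq{R'}^n$ for all large $n$, and $RZ\succcurlyeq R'Z$ for some pair $Z$.
\end{enumerate}
\end{theorem}
\begin{proof}
\ref{it:asymptotic}: Let $\epsilon>0$ and let $n$ be large. Lemma~\ref{lem:measurement}, applied to $R'$, gives projections $P'_l$, states $\omega'_l$ and pairs $(a'_l,b'_l)=R'[P'_l]$ for $l=1,\dots,L$, where $L$ is bounded by a polynomial in $n$.

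Suppose that the inequalities hold. By Lemma~\ref{lem:tests}, $F(a'_l,b'_l)\le F(R')^n\le F(R)^n$ for all $F$, so Proposition~\ref{prop:test} provides a test $E_l$ for each $(a'_l,b'_l)$. The map
\begin{equation}\label{eq:map}
T(A)=\frac{1}{L}\sum_l\Tr(E_lA)\,\omega'_l
\end{equation}
is completely positive and trace-nonincreasing. By \eqref{eq:decomposition} it satisfies $T(\sigma^{\otimes n})\le{\sigma'}^{\otimes n}$ and $T(\rho^{\otimes n})\ge L^{-2}2^{-\epsilon n}{\rho'}^{\otimes n}$. Since $\epsilon$ is arbitrary, $R\succsim R'$.

Conversely, let $T$ realize $(2^{\epsilon n}\rho^{\otimes n},\sigma^{\otimes n})\succcurlyeq{R'}^n$. The operators $E_l=T^*(P'_l)$ are tests with $a'_l\le2^{\epsilon n}\Tr E_l\rho^{\otimes n}$ and $b'_l\ge\Tr E_l\sigma^{\otimes n}$. By Lemma~\ref{lem:tests} and \eqref{eq:affine},
\begin{equation*}
F(R')^n\le L^2\max_lF(a'_l,b'_l)\le L^22^{\epsilon n}\max_lF(R[E_l])\le L^22^{\epsilon n}F(R)^n.
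\end{equation*}
Take $n$-th roots, and let $n\to\infty$ and then $\epsilon\to0$.

\ref{it:catalytic}: The ratio $F(R)/F(R')$ is a continuous function of $s\in[0,1]$, $x\in X$ and $(\ln\sigma_\gamma,\ln\sigma'_\gamma)$. The last variable also ranges over a compact set, the convex hull of the image of $(\ln\sigma,\ln\sigma')$. So the ratio has a minimum $2^\epsilon>1$, and \ref{it:asymptotic} gives $R\succsim(2^\epsilon\rho',\sigma')$. Using the same $\epsilon$ in the definition of $\succsim$ and cancelling $2^{\epsilon n}$, we get $R^n\succcurlyeq{R'}^n$ for all large $n$.

For such an $n\ge2$, let $Z=\bigoplus_{j=0}^{n-1}R^j{R'}^{n-1-j}$ and $W=\bigoplus_{j=1}^{n-1}R^j{R'}^{n-j}$. Up to unitary equivalence, $RZ=R^n\oplus W$ and $R'Z={R'}^n\oplus W$. To realize $RZ\succcurlyeq R'Z$, discard the off-diagonal blocks, apply the map for $R^n\succcurlyeq{R'}^n$ to the first diagonal block, and leave the second one unchanged.
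\end{proof}

The map given by \eqref{eq:test} and \eqref{eq:map} depends only on $\sigma$, $\sigma'$, $\epsilon$ and $n$. The families $\rho$ and $\rho'$ enter only in its analysis.

By continuity, it suffices in \ref{it:asymptotic} to check $1<\alpha<\infty$. In \ref{it:catalytic}, strictness at $\alpha=\infty$ corresponds to the hypothesis on tropical homomorphisms in \cite[Theorem~2.6]{BV}, and it cannot be omitted. To see this, let $X=\{1,2\}$, let $Y$ be a point, and take
\begin{equation*}
\rho(1)=\diag(1,\tfrac12),\qquad\rho(2)=\diag(\tfrac12,1),\qquad\sigma=I,\qquad R'=(1,1).
\end{equation*}
Then $F(R)>1=F(R')$ for every finite $\alpha$. Suppose that $T$ realizes $RZ\succcurlyeq Z$ for $Z=(\xi,\tau)$. Rescaling $\xi(1)$ and $\xi(2)$ does not affect this. We may thus assume that $\tau-\xi(1)\ge0$ has a nonzero kernel $\mathcal{K}$, and that $\langle v,\xi(2)v\rangle\le\langle v,\tau v\rangle$ on $\mathcal{K}$, with both sides equal to $1$ for some $v\in\mathcal{K}$. For this $v$, the diagonal blocks $E_1,E_2\ge0$ of $T^*(|v\rangle\langle v|)$ satisfy
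\begin{equation*}
\Tr(E_1+E_2)\tau\le1,\qquad\Tr(E_1+\tfrac12E_2)\xi(1)\ge1,\qquad\Tr(\tfrac12E_1+E_2)\xi(2)\ge1.
\end{equation*}
By the first two inequalities, $E_2=0$ and $E_1$ is supported on $\mathcal{K}$. The third trace is then at most $\frac12$, a contradiction.

\section{Applications}\label{sec:applications}

\subsection{Equivariant maps}

Let $\pi$ and $\pi'$ be continuous unitary representations of a compact Hausdorff group $G$ on $\cH$ and $\cH'$. A noncompact group can be replaced by the closure of its image in $U(\cH)\times U(\cH')$, which has the same equivariant maps. Positive definite operators $\rho_0,\sigma_0$ on $\cH$ give the families $\rho(g)=\pi(g)\rho_0\pi(g)^*$ and $\sigma(g)=\pi(g)\sigma_0\pi(g)^*$ on $X=Y=G$, and likewise on $\cH'$. The averaging argument of \cite[Section~4.1]{BV} turns Theorem~\ref{thm:main} into the following statement.

\begin{corollary}
Suppose that each of the orbits $\sigma$ and $\sigma'$ is commuting. There are equivariant completely positive trace-nonincreasing maps $T_n$ with $T_n(\rho_0^{\otimes n})\ge2^{-o(n)}{\rho'_0}^{\otimes n}$ and $T_n(\sigma_0^{\otimes n})\le{\sigma'_0}^{\otimes n}$ if and only if $\sandwiched{\rho_0}{\sigma_\gamma}\ge\sandwiched{\rho'_0}{\sigma'_\gamma}$ for all $\alpha>1$ and all probability measures $\gamma$ on $G$.
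\end{corollary}
\begin{proof}
An equivariant map that satisfies the two constraints satisfies them along the orbits. Conversely, if a map satisfies them along the orbits, then so does its Haar average, which is equivariant. So the maps exist exactly when $(\rho,\sigma)\succsim(\rho',\sigma')$. In Theorem~\ref{thm:main} we may take $x$ to be the identity, because conjugating by $\pi(x)^*$ and $\pi'(x)^*$ only translates $\gamma$.
\end{proof}

\subsection{Monotone homomorphisms}

The classification in \cite[Theorem~3.9 and Proposition~3.11]{BV} can now be obtained as a consequence. A pair is \emph{classical} if all its operators commute.

\begin{corollary}
Let $f$ be a nonnegative, multiplicative, $\succcurlyeq$-monotone function with $f(1,1)=1$, defined either on the classical pairs or on all pairs with commuting $\sigma$.
\begin{enumerate}
\item If $f$ is additive under direct sums, then $f=F_{\alpha,x,\gamma}^\alpha$ for some $\alpha\in[1,\infty)$, $x$ and $\gamma$.
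\item If $f$ takes direct sums to maxima and $f(2,1)=2$, then $f=F_{\infty,x,\gamma}$ for some $x$ and $\gamma$.
\end{enumerate}
Conversely, all these functions have the stated properties.
\end{corollary}
\begin{proof}
In the converse only monotonicity needs proof, and it follows from Theorem~\ref{thm:main}, since $\succcurlyeq$ implies $\succsim$.

Given $f$, we begin as in \cite{BV}. One-dimensional pairs are invertible, so $f$ is positive on them. The function $\ln f(e^\xi,e^{-\eta})$ is additive and monotone in $(\xi,\eta)\in C(X)\times C(Y)$, hence linear. By the Riesz representation theorem it equals $\int\xi\ed\mu+\int\eta\ed\kappa$ for some measures $\mu$ and $\kappa$. Put $\beta=\mu(X)$. The pairs $(2,2)$ and $(1,1)\oplus(1,1)$ submajorize each other, so $\kappa(Y)=\beta-1$ in case (i), and $\kappa(Y)=\beta=1$ in case (ii).

The trace realizes $(e^{n\xi},1)\oplus(e^{-n\xi},1)\succcurlyeq(e^{n|\xi|},2)$. Applying $f$ and letting $n\to\infty$ gives $|\int\xi\ed\mu|\ge\int|\xi|\ed\mu$. Thus every continuous function of mean zero vanishes on the support of $\mu$, which must be a single point. By \eqref{eq:affine}, $f=F^\beta$ on one-dimensional pairs, for an $F$ with $\alpha=\beta$ in case (i) and $\alpha=\infty$ in case (ii).

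For general $R$, Lemma~\ref{lem:measurement} gives $(N,1)\bigoplus_kR[P_k]\succcurlyeq R^n\succcurlyeq R[P_l]$ for every $l$. Hence $f(R)=\lim_n\max_kf(R[P_k])^{1/n}$, and this equals $F(R)^\beta$ by Lemma~\ref{lem:tests}.
\end{proof}

\subsection{Noncommuting families}

A geometric mean in the sense of \cite[Definition~3.12]{BV} assigns to each continuous positive definite family $\sigma$ on $Y$ a positive definite operator $M(\sigma)$ on the same space. It is monotone and concave, and it respects unitary conjugations, direct sums, tensor products and multiplication by positive numbers. A classification of these means is given in \cite{Roy}. For completeness we derive the necessary conditions of \cite[Theorem~3.15]{BV}, using the reduction from that paper. Write $F_\alpha$ for $F_{\alpha,x,\gamma}$ when both index sets are points.

\begin{corollary}
Let $f(\rho,\sigma)=F_\alpha(\rho(x),M(\sigma))$, where $\alpha\in[1,\infty]$, $x\in X$ and $M$ is a geometric mean. For arbitrary pairs, each of $R\succsim R'$ and $RZ\succcurlyeq R'Z$ implies $f(R)\ge f(R')$.
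\end{corollary}
\begin{proof}
Since $f$ is positive, multiplicative and homogeneous in $\rho$, it suffices to prove that it is $\succcurlyeq$-monotone. By Theorem~\ref{thm:main} this holds for $F_\alpha$. So we only need to show that $T(\sigma)\le\sigma'$ implies $T(M(\sigma))\le M(\sigma')$ when $T$ is completely positive and trace-nonincreasing.

By Stinespring's theorem, $T(A)=S(VAV^*)$, where $V$ is an isometry and $S$ is a partial trace followed by compression to a subspace. Replacing a tensor factor by the maximally mixed state is an average of unitary conjugations, and so is deleting off-diagonal blocks. The axioms, which imply $M(I)=I$, therefore give $S(M(\eta))\le M(S(\eta))$ for every positive definite family $\eta$. Take $\eta=V\sigma V^*+\delta(I-VV^*)$ with $\delta>0$. Then $M(\eta)\ge VM(\sigma)V^*$ and $S(\eta)\le(1+C\delta)\sigma'$ for a constant $C$. Hence $T(M(\sigma))\le(1+C\delta)M(\sigma')$, and we let $\delta\to0$.
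\end{proof}

\end{document}
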